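\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ur}{\underline{r}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{De Finetti's Poissonian Dividend Problem with Risk Control and Model Uncertainty: When Is a Barrier Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a company that pays dividends at Poissonian dates and must inject capital to stay solvent. Its cash flow has finitely many regimes and two-sided jumps. An adversary chooses all local characteristics of this cash flow from a given family, subject to uniform bounds. The company also controls its risk by choosing from a menu of jump diffusions with bounded coefficients, bounded jump rates and uniformly integrable jumps. We give a condition on the menu that is necessary and sufficient for a regime-modulated dividend barrier to be optimal in every such environment. Here optimality means that one fixed barrier vector, combined with feedback risk control, comes arbitrarily close to the value. The condition places no restriction on volatilities, and for finite menus it reduces to explicit stop-loss inequalities. Without risk control, the barrier strategy attains the robust value exactly. The theorem of Bo, Wang and Yan for a single spectrally positive Markov additive process is a special case.
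\end{abstract}

\section{Introduction}

The dividend problem of De Finetti \cite{DF} asks how much of its reserve a company should hand to its shareholders. In the bail-out version, the shareholders must also cover every deficit, at a cost $\phi>1$ per unit. In the classical models the answer is a barrier: pay out what lies above a fixed level and inject only what is needed \cite{APP,KS}. The same holds when dividends can be paid only at the arrival times of a Poisson process \cite{NPYY,MNP}.

Markov additive processes (MAPs) allow the cash flow to depend on an economic regime. For Poissonian dividends, Mata et al.\ \cite{MMNP} proved that a regime-dependent barrier is optimal for spectrally negative MAPs. Bo, Wang and Yan \cite[Theorem 2.1]{BWY} proved it for spectrally positive MAPs with downward jumps at regime changes. The most general result we know is that of Noba \cite{N26}. It allows two-sided jumps, a general Markov modulator and renewal dividend dates, and it describes all optimal strategies.

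In all these works the law of the cash flow is known, and the company cannot influence it. Both assumptions have been relaxed in particular one-regime models. Radner and Shepp \cite{RS} let the company choose among finitely many pairs of drift and volatility. Reinsurance is treated in \cite{AHT,AM}, and together with Poissonian dividends in \cite{KM}. Dividends under uncertainty about a diffusion model are studied in \cite{CCY}.

In this paper we remove both assumptions from the theorem of \cite{BWY}, and we determine how far risk control can go before the theorem fails.
\begin{itemize}
\item An adversary may change the drift, volatility, L\'evy measure, switching rates, switching jumps, discount rate and rate of dividend dates at any time, within the bounds of Section \ref{sec:model}. The company chooses an additional jump-diffusion cash flow from a menu with bounded coefficients, bounded jump rates and uniformly integrable jumps. If the menu of each regime satisfies a condition (C), a barrier depending only on the regime is optimal (Theorem \ref{thm:main}).
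\item For every menu that violates (C), there is a model with three regimes and no uncertainty in which no barrier vector is optimal for all initial states (Theorem \ref{thm:nec}).
\item A finite menu satisfies (C) exactly when one item is best in a stop-loss order that ignores volatility (Theorem \ref{thm:finite}).
\end{itemize}
Thus every bounded menu of drifts and volatilities preserves the barrier form. A yes-or-no decision on a costly proportional reinsurance contract can destroy it, although the diffusion approximation of the same decision cannot.

Two limits of these results should be stated. The regime set is finite, so we do not recover the general modulators or general renewal dates of \cite{N26}. Also, when the company has a choice of risk, we construct $\varepsilon$-optimal risk controls for one fixed barrier vector, and we do not claim that an optimal risk control exists.

The main difficulty is the concavity of the value function. The usual proof averages two strategies \cite{KS}. It fails here because the average of two items need not be on the menu. Scale functions are not available either. We instead solve the Isaacs equation of a regularized model and compare the solution with its concave envelope. The envelope method is due to Alvarez, Lasry and Lions \cite{ALL}. Condition (C) is a nonlinear analogue of the local convexity-preserving condition of Janson and Tysk \cite{JT} and Ekstr\"om and Tysk \cite{ET}. Freezing the interaction between regimes and iterating follows \cite{JP,BWY}, and piecewise constant feedback is a standard device in differential games \cite{KrS,Si}.

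Section \ref{sec:model} states the problem and the results. Section \ref{sec:aux} solves the auxiliary regularized equation, and Section \ref{sec:proof} proves Theorem \ref{thm:main}. Section \ref{sec:sharp} proves the other two theorems, and Section \ref{sec:ex} gives examples. An existence lemma is proved in Appendix \ref{app}.

\section{Problem Formulation and Main Results}\label{sec:model}

Fix a finite set $I$ of regimes and $\phi>1$, and write $\R_+=[0,\infty)$. We work on a filtered probability space satisfying the usual conditions. It carries two Brownian motions $B,B'$ and two Poisson random measures $\mathfrak p,\mathfrak q$ on $(0,\infty)\times\R$ with Lebesgue intensity. These are independent and adapted, and their increments after $t$ are jointly independent of $\mathcal F_t$. The compensated version of $\mathfrak p$ is $\tilde{\mathfrak p}$, and $|E|$ denotes the Lebesgue measure of $E\subset\R$.

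\paragraph{The environment.}
Let $\Theta$ be a nonempty measurable space of \emph{scenarios}. For each $i\in I$ we are given four bounded measurable functions of $\theta\in\Theta$: a mean rate $m_i$, a volatility $\varsigma_i\ge0$, a discount rate $r_i\ge\ur>0$ and a penalty rate $k_i$. We are also given three measurable functions of $(\theta,z)\in\Theta\times\R$: a jump size $\eta_i\in\R$, a next regime $g_i\in I$ and a date indicator $n_i\in\{0,1\}$. Put $E_i(\theta)=\{z:g_i(\theta,z)\ne i\text{ or }n_i(\theta,z)=1\}$. We call these data an \emph{environment} if
\begin{equation}\label{eq:env}
\sup_{i,\theta}\Big\{|E_i(\theta)|+\int(|\eta_i|\wedge\eta_i^2)\,dz\Big\}<\infty,
\qquad
\rho(\delta)^2:=\sup_{i,\theta}\int\eta_i^2\mathbf 1_{\{|\eta_i|\le\delta\}}dz\xrightarrow[\delta\downarrow0]{}0 .
\end{equation}
The conditions on $\eta$ are those used for nonlinear L\'evy processes in \cite{NN}.

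The adversary chooses a predictable $\Theta$-valued process $\theta=(\theta_t)$. The regime $Y$ starts at $i$. At an atom $(t,z)$ of $\mathfrak p$ it moves to $g_{Y_{t-}}(\theta_t,z)$, and $t$ is a \emph{dividend date} if $n_{Y_{t-}}(\theta_t,z)=1$. Let $N$ count the dates. By \eqref{eq:env}, switches and dates have bounded intensity. With all coefficients evaluated at $(Y_{s-},\theta_s)$, put
\[
X_t=\int_0^t m\,ds+\int_0^t\varsigma\,dB_s+\int_0^t\!\!\int\eta\;\tilde{\mathfrak p}(ds,dz),\qquad A_t=\int_0^t r\,ds .
\]
When $\Theta$ is a single point, this realizes every finite-regime MAP with finite mean, together with independent Poisson dates. In particular it realizes the model of \cite{BWY}.

\paragraph{The menus.}
An \emph{item} is a triplet $u=(c,\sigma,\nu)$, where $c\in\R$, $\sigma\ge0$ and $\nu$ is a finite measure on $\R\setminus\{0\}$. A \emph{menu} is a nonempty set $K$ of items with
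\begin{equation}\label{eq:menu}
\sup_{u\in K}\{|c|+\sigma+\nu(\R)\}<\infty,\qquad \lim_{a\to\infty}\sup_{u\in K}\int_{|z|>a}|z|\,\nu(dz)=0 .
\end{equation}
It need not be convex or closed. Define
\[
L_uf(x)=cf'(x)+\tfrac12\sigma^2f''(x)+\int\{f(x+z)-f(x)\}\nu(dz),\qquad H_Kf=\sup_{u\in K}L_uf .
\]
Each regime $i$ has a menu $K_i$. Let $\Lambda>0$ bound all their jump rates $\nu(\R)$. Let $\xi(u,\cdot)$ be the quantile function that maps Lebesgue measure on $(0,\Lambda)$ to $\nu+(\Lambda-\nu(\R))\delta_0$. A \emph{plan} is a predictable process $u_t=(c_t,\sigma_t,\nu_t)\in K_{Y_{t-}}$. The total cash flow is $S=X+Z$, where
\[
Z_t=\int_0^tc_s\,ds+\int_0^t\sigma_s\,dB'_s+\int_0^t\!\!\int_0^\Lambda\xi(u_s,z)\,\mathfrak q(ds,dz).
\]
Write $S_t^*=\sup_{s\le t}|S_s|$. By \eqref{eq:env}, \eqref{eq:menu} and Doob's inequality, $\Ex S^*_t\le C(1+t)$ uniformly in $u$ and $\theta$.

\paragraph{The control problem.}
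Let $D$ and $R$ be the cumulative dividends and injections. They are nondecreasing, c\`adl\`ag and adapted, with $D_{0-}=R_{0-}=0$ and $D_t=\int_0^t\Delta D_s\,dN_s$. Given $x\ge0$ and $\theta$, the triple $(u,D,R)$ is \emph{admissible} if
\[
U_t:=x+S_t-D_t+R_t\ge0\ \text{ for all }t,\qquad\Ex\int_{[0,\infty)}e^{-A_t}dR_t<\infty .
\]
Following \cite{EK,BL}, a \emph{strategy} $\alpha$ assigns an admissible triple to each $\theta$ without anticipation. That is, if $\theta=\theta'$ on $[0,\tau]$ for a stopping time $\tau$, then $\alpha(\theta)=\alpha(\theta')$ on $[0,\tau]$. The payoff and the value are
\[
J(x,i;\alpha,\theta)=\Ex\int_{[0,\infty)}e^{-A_t}\big(dD_t-\phi\,dR_t+k_{Y_t}(\theta_t)\,dt\big),\qquad
V(x,i)=\sup_\alpha\inf_\theta J(x,i;\alpha,\theta).
\]

This definition lets the company observe $\theta$. The strategies we construct use only the surplus, the regime and the dates. The \emph{barrier rule} $b=(b_i)_{i\in I}$ is given by
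\[
\Delta D_t=(U_{t-}+\Delta S_t-b_{Y_t})^+\Delta N_t,\qquad R_t=\sup_{s\le t}(D_s-x-S_s)^+ .
\]
Under it, $R_t-D_t\le S_t^*$, and hence
\begin{equation}\label{eq:Ubound}
0\le U_t\le x+2S_t^* .
\end{equation}
Next fix $h>0$ and items $\hat u(x,i)\in K_i$ that are constant in $x$ on each cell $[jh,(j+1)h)$. The associated \emph{feedback plan} uses $\hat u(U_{\tau_j},Y_{\tau_j})$ on $(\tau_j,\tau_{j+1}]$, where
\begin{equation}\label{eq:tau}
\tau_0=0,\qquad\tau_{j+1}=\inf\{t>\tau_j:|U_t-U_{\tau_j}|\ge h\text{ or }Y_t\ne Y_{\tau_j}\}.
\end{equation}
Together with a barrier rule, this defines all processes recursively and without anticipation. Moreover $\tau_j\to\infty$. Indeed, completing the plan arbitrarily from $\sup_j\tau_j$ on gives a c\`adl\`ag pair $(U,Y)$, for which the times \eqref{eq:tau} cannot accumulate.

\paragraph{Main results.}
Our condition on a menu $K$ is the following.
\begin{itemize}
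\item[(C)] If $f:\R\to\R$ is concave, nondecreasing and Lipschitz, and is affine on an open interval $O$, then $H_Kf$ is concave on $O$.
\end{itemize}
Since $f''=0$ on $O$, the volatilities play no role in (C). If $f$ has slope $p$ on $O$, then
\begin{equation}\label{eq:Lu}
L_uf(x)=cp+\int f(x+z)\,\nu(dz)-\nu(\R)f(x),\qquad x\in O .
\end{equation}
This is concave on $O$, so every menu with one item satisfies (C).

\begin{theorem}\label{thm:main}
Suppose that each menu $K_i$ satisfies {\rm(C)}. Then the following hold in every environment.
\begin{itemize}
\item[\rm(i)] $V(\cdot,i)$ is finite and concave, and $y\mapsto V(y,i)-y$ attains its maximum on $\R_+$.
\item[\rm(ii)] Let $b_i^*$ be any maximizer in {\rm(i)}. For each $\varepsilon>0$ there is a feedback plan which, together with the barrier rule $b^*$, forms a strategy $\alpha$ such that
\[
J(x,i;\alpha,\theta)\ge V(x,i)-\varepsilon(1+x)\qquad\text{for all }x\ge0,\ i\in I\text{ and }\theta .
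\]
\item[\rm(iii)] If each $K_i$ has one item, the barrier rule $b^*$ attains $V(x,i)$ for all $(x,i)$.
\end{itemize}
\end{theorem}

Theorem 2.1 of \cite{BWY} is part (iii) for one spectrally positive scenario, $k=0$ and $K_i=\{(0,0,0)\}$. The next result shows that (C) cannot be weakened.

\begin{theorem}\label{thm:nec}
Let $K$ be a menu that violates {\rm(C)}, and let $\phi>1$. Put $I=\{0,1,2\}$, $K_1=K$ and $K_0=K_2=\{(0,0,0)\}$. There are an environment with a single scenario and a number $\varepsilon_0>0$ with the following property. For each $b\in[0,\infty]^I$ there is $x\ge0$ such that every strategy using the barrier rule $b$ earns at most $V(x,0)-\varepsilon_0$ from $(x,0)$.

In this environment $k=0$, the dates form an independent Poisson process, and $X$ moves only by downward jumps at regime changes.
\end{theorem}

Call $u^*=(c^*,\sigma^*,\nu^*)\in K$ \emph{dominant} if, for all $(c,\sigma,\nu)\in K$ and $a>0$,
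\begin{equation}\label{eq:dom}
\begin{aligned}
c^*+\int(z\wedge a)\,\nu^*(dz)&\ge c+\int(z\wedge a)\,\nu(dz),\\
\int((z+a)\wedge0)\,\nu^*(dz)&\ge\int((z+a)\wedge0)\,\nu(dz).
\end{aligned}
\end{equation}
A dominant item may have the largest volatility, so it need not be the one the company prefers.

\begin{theorem}\label{thm:finite}
A menu with a dominant item satisfies {\rm(C)}. A finite menu satisfies {\rm(C)} only if it has a dominant item.
\end{theorem}

The proof of Theorem \ref{thm:main} has three stages.
\begin{itemize}
\item[(i)] In an environment with nondegenerate diffusion and bounded jump rate, we construct a classical solution of the Isaacs equation and prove that it is concave.
\item[(ii)] We identify this solution with the value, using feedback for both players.
\item[(iii)] We approximate a general environment by such environments, and use their solutions as approximate subsolutions of the original equation.
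\end{itemize}

\section{Auxiliary Problem in a Regular Environment}\label{sec:aux}

Let $\cD$ be the set of families $f=(f_i)_{i\in I}$ of nondecreasing $\phi$-Lipschitz functions on $\R$ with $f_i(x)=f_i(0)+\phi x$ for $x\le0$. Let $\cD^2$ consist of those $f\in\cD$ for which $f_i\in C^2(\R_+)$, $f_i'(0+)=\phi$, and $f_i''$ is bounded and Lipschitz on $\R_+$. For such $f$, the derivative $f_i'$ is Lipschitz on all of $\R$. Second derivatives at $0$ are taken from the right. Put
\[
\cM^0f_i=f_i,\qquad\cM^1f_i(x)=\cM f_i(x)=\sup_{y\ge0}\{y+f_i(x-y)\}.
\]
The function $\cM f_i$ is finite because $\phi>1$. It is nondecreasing and $\phi$-Lipschitz, and it is concave if $f_i$ is. If $f_i$ is concave and $b_i$ maximizes $f_i(y)-y$, then
\begin{equation}\label{eq:Mb}
\cM f_i(x)=f_i(x\wedge b_i)+(x-b_i)^+,\qquad x\in\R .
\end{equation}
With the coefficients evaluated at $(i,\theta)$, define
\[
\cL_\theta f(x,i)=mf_i'(x)+\tfrac12\varsigma^2f_i''(x)+\int\{\cM^{n}f_{g}(x+\eta)-f_i(x)-\eta f_i'(x)\}\,dz-rf_i(x)+k .
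\]
The Isaacs equation is
\begin{equation}\label{eq:HJB}
H_{K_i}v_i(x)+\inf_\theta\cL_\theta v(x,i)=0,\qquad x\ge0,\ i\in I.
\end{equation}
Let $F_i(\theta)=E_i(\theta)\cup\{z:\eta_i(\theta,z)\neq0\}$. An environment is \emph{regular} if $\inf_{i,\theta}\varsigma_i(\theta)>0$ and $\sup_{i,\theta}|F_i(\theta)|<\infty$. Throughout this section the environment is regular.

\begin{proposition}\label{prop:reg}
Equation \eqref{eq:HJB} has a solution $v\in\cD^2$. If every $K_i$ satisfies {\rm(C)}, then each $v_i$ is concave and $v_i'(\infty)<1$.
\end{proposition}

We begin by freezing the nonlocal terms. Put $q=\Lambda+\sup|F|+\sup r$ and $\tilde m=m-\int\eta\,dz$. For $f\in\cD$ set
\begin{align*}
G_i^f(x,p,w)={}&\sup_{u\in K_i}\Big\{cp+\tfrac12\sigma^2w+\int f_i(x+z)\,\nu(dz)+(\Lambda-\nu(\R))f_i(x)\Big\}\\
&+\inf_\theta\Big\{\tilde mp+\tfrac12\varsigma^2w+\int_F\cM^nf_g(x+\eta)\,dz+(q-\Lambda-|F|-r)f_i(x)+k\Big\}.
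\end{align*}
Then \eqref{eq:HJB} reads $qv_i=G_i^v(x,v_i',v_i'')$. The values of $f$ and $\cM f$ enter $G^f$ with nonnegative weights of total mass at most $q-\ur$. Let $\omega(x)=L+\sqrt{1+x^2}$, where $L>0$. There are constants $C_0,C_1$, independent of $f$ and $L$, such that the following hold.
\begin{itemize}
\item[(G1)] $G_i^f$ is nondecreasing and $q\phi$-Lipschitz in $x$.
\item[(G2)] $G_i^f$ is $C_0$-Lipschitz in each of $p$ and $w$, and increases in $w$ at rate at least $\frac12\inf\varsigma^2>0$.
\item[(G3)] If $\kappa\ge0$ and $f\le\tilde f+\kappa\omega$ on $\R_+\times I$, then $G_i^f\le G_i^{\tilde f}+\kappa\{(q-\ur)\omega(x)+C_1\}$ for $x\ge0$.
\end{itemize}
For (G3), note that $f_j(y)-\tilde f_j(y)$ and $\cM f_j(y)-\cM\tilde f_j(y)$ are at most $\kappa\omega(y^+)$ for all $y\in\R$, and that $\omega((x+z)^+)\le\omega(x)+|z|$. We fix $L$ so large that
\[
\beta:=\frac{q-\ur+(C_1+2C_0)/L}{q}<1 .
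\]

We need two lemmas. The first is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:ode}
For each $f\in\cD$ there is $v\in\cD^2$ with $qv_i=G_i^f(x,v_i',v_i'')$ on $\R_+$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:comp}
Let $f,\tilde f,W\in\cD$ and $\kappa\ge0$, with $f\le\tilde f+\kappa\omega$ on $\R_+\times I$. Let $v\in\cD^2$ solve $qv_i=G_i^{\tilde f}(x,v_i',v_i'')$. Suppose that, on each set $\{x\ge0:W_i(x)>v_i(x)\}$, the function $W_i$ is $C^2$ and satisfies $qW_i\le G_i^f(x,W_i',W_i'')$. Suppose also that $W_i'(0+)=\phi$ if this set contains $0$. Then $W\le v+\beta\kappa\omega$ on $\R_+\times I$.
\end{lemma}

\begin{proof}
Suppose the conclusion fails in regime $i$. Then there is $\mu>0$ such that, for all small $\varepsilon>0$, the function
\[
W_i-v_i-\beta\kappa\omega-\varepsilon(x-1)^2
\]
has a maximum of at least $\mu$ on $\R_+$. At a maximum point $x$ we have $W_i(x)>v_i(x)$. Also $x\ne0$, since otherwise the right derivative there would be $2\varepsilon>0$. As $|\omega'|\le1$ and $\omega''\le1$, we have at $x$
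\[
|W_i'-v_i'|\le\kappa+2\varepsilon|x-1|,\qquad W_i''-v_i''\le\kappa+2\varepsilon .
\]
By (G2), (G3) and $\omega\ge L$,
\begin{align*}
q(W_i-v_i)(x)&\le\kappa\{(q-\ur)\omega(x)+C_1+2C_0\}+2C_0\varepsilon(|x-1|+1)\\
&\le q\beta\kappa\omega(x)+2C_0\varepsilon(|x-1|+1).
\end{align*}
Hence $\mu\le\varepsilon\sup_{y\ge0}\{2C_0(y+1)/q-y^2\}$, which is false for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
\emph{Existence.} The set $\cD$ is complete for the distance $\max_i\sup_{x\ge0}|f_i-\tilde f_i|/\omega$. By Lemma \ref{lem:comp}, the solution in Lemma \ref{lem:ode} is unique, and the map $f\mapsto v$ is a contraction with constant $\beta$. Its fixed point $v$ lies in $\cD^2$ and solves \eqref{eq:HJB}.

\emph{Concavity.} Let $W_i$ be the least concave majorant of $v_i$ on $\R$. Since $v_i(x)\le v_i(0)+\phi x$, we have $W_i=v_i$ on $(-\infty,0]$. As $W_i$ is concave and bounded below on $\R_+$, it follows that $W\in\cD$.

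Let $O=(x_1,x_2)$, with $0\le x_1<x_2\le\infty$, be a component of $\{W_i>v_i\}$. On $O$ the function $W_i$ agrees with an affine function $\ell$ of some slope $p$, and $\ell\ge W_i\ge v_i$ on $\R$. Consider the continuous function
\[
\Phi(x)=G_i^W(x,p,0)-qW_i(x).
\]
On $O$ it equals $H_{K_i}W_i+\inf_\theta\cL_\theta W(\cdot,i)$. The first term is concave on $O$ by (C). Each $\cL_\theta W(\cdot,i)$ is concave on $O$, because $W_i$ is affine there and all the functions $\cM^nW_j$ are concave. Thus $\Phi$ is concave on $O$. We claim that $\Phi\ge0$ on $O$.

At a finite endpoint $y$ of $O$, the function $v_i$ touches $\ell$ from below. So $v_i'(y)=p$ and $v_i''(y)\le0$. By (G2), and (G3) with $\kappa=0$,
\[
qW_i(y)=qv_i(y)=G_i^v(y,p,v_i''(y))\le G_i^W(y,p,0).
\]
Hence $\Phi(y)\ge0$. This proves the claim if $x_2<\infty$.

Let $x_2=\infty$. Then $\liminf_{x\to\infty}(W_i-v_i)(x)/x=0$. Otherwise $v_i\le\ell-\varepsilon x$ on some half-line $[a,\infty)\subset O$, and $W_i\wedge(\ell-\varepsilon(x-a))$ would be a smaller concave majorant. Since $v_i'$ and $v_i''$ are bounded,
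\[
\Phi(x)\ge G_i^v(x,p,0)-qW_i(x)\ge-q(W_i-v_i)(x)-C .
\]
So $\limsup_{x\to\infty}\Phi(x)/x\ge0$. A concave function with this property is nondecreasing, and therefore $\Phi\ge\Phi(x_1)\ge0$ on $O$. The claim is proved.

Now put $\kappa=\max_i\sup_{x\ge0}(W_i-v_i)/\omega<\infty$. By the claim, Lemma \ref{lem:comp} applies with $f=W$ and $\tilde f=v$. It gives $\kappa\le\beta\kappa$, so $v=W$.

\emph{Slope at infinity.} Choose $i$ with the largest $p=v_i'(\infty)$, and suppose that $p\ge1$. Then $\lim_{x\to\infty}\cM^nv_j(x)/x\le p$ for all $j$ and $n$. For a fixed $\theta$, dominated convergence gives $\limsup_{x\to\infty}\cL_\theta v(x,i)/x\le-\ur p<0$. Since $H_{K_i}v_i$ is bounded, this contradicts \eqref{eq:HJB}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The environment is now arbitrary. We write $v(x,i)=v_i(x)$ and $U_{0-}=x$.

\begin{lemma}\label{lem:ito}
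Let $v\in\cD^2$. Suppose that $(u,D,R)$ is admissible for $\theta$, or that $(D,R)$ follows a barrier rule. Then
\begin{multline}\label{eq:ito}
e^{-A_t}v(U_t,Y_t)+\int_{[0,t]}e^{-A_s}(dD_s-\phi\,dR_s+k\,ds)\\
=v(x,i)+\int_0^te^{-A_s}(L_{u_s}v+\cL_{\theta_s}v)(U_s,Y_s)\,ds+M_t-\Gamma_t ,
\end{multline}
where $M$ is a martingale with $M_0=0$, and
\begin{align*}
\Gamma_t={}&\int_0^te^{-A_s}\{\phi-v'(U_s,Y_s)\}\,dR^c_s\\
&+\sum_{0\le s\le t}e^{-A_s}\big\{\cM^{\Delta N_s}v(U_{s-}+\Delta S_s,Y_s)-v(U_s,Y_s)-\Delta D_s+\phi\Delta R_s\big\}\ \ge0 .
\end{align*}
Here $R^c$ is the continuous part of $R$.
\end{lemma}

\begin{proof}
The process $U$ stays in $\R_+$, where $v$ is $C^2$, so It\^o's formula applies. At each jump time add and subtract $\cM^{\Delta N_s}v(U_{s-}+\Delta S_s,Y_s)$, and then compensate the atoms of $\mathfrak p$ and $\mathfrak q$. The second-order sums converge absolutely because $v_j'$ is Lipschitz on $\R$. This gives \eqref{eq:ito} with a local martingale $M$.

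The Brownian integrands in $M$ are bounded. The integrand against the compensated $\mathfrak q$ is bounded by $\phi|\xi|$. The integrand against $\tilde{\mathfrak p}$ is bounded by $\phi|\eta|$ off $E$, and by $C(1+U_{s-}+|\eta|)$ on $E$. Moreover $\Ex\sup_{s\le t}U_s<\infty$: use \eqref{eq:Ubound} for a barrier rule, and $\Ex R_t<\infty$ for an admissible triple. So $M$ is a martingale by \eqref{eq:env} and \eqref{eq:menu}.

Finally $v'\le\phi$, so with $y=U_{s-}+\Delta S_s$ we have
\[
v(U_s,Y_s)+\Delta D_s-\phi\Delta R_s\le v(y-\Delta D_s,Y_s)+\Delta D_s\le\cM^{\Delta N_s}v(y,Y_s).
\]
Hence $\Gamma\ge0$.
\end{proof}

\begin{lemma}[Verification]\label{lem:ver}
\begin{itemize}
\item[\rm(a)] If the environment is regular and $v\in\cD^2$ solves \eqref{eq:HJB}, then $V\le v$.
\item[\rm(b)] In any environment, let $v\in\cD^2$, $b\in\R_+^I$ and $\varepsilon>0$ satisfy, for all $x\ge0$, $i$ and $\theta$,
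\[
H_{K_i}v_i(x)+\cL_\theta v(x,i)\ge-\varepsilon(1+x),\qquad
\cM v_i(x)\le v_i(x\wedge b_i)+(x-b_i)^++\varepsilon .
\]
Then some feedback plan, together with the barrier rule $b$, forms a strategy $\alpha$ with $J(x,i;\alpha,\theta)\ge v_i(x)-C\varepsilon(1+x)$ for all $x,i,\theta$. The constant $C$ depends only on the environment and the menus.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix a strategy $\alpha$ and $\varepsilon>0$. The functions $H_{K_i}v_i+\cL_\theta v(\cdot,i)$ are Lipschitz on $\R_+$, uniformly in $\theta$. So for small $h$ we can choose scenarios $\hat\theta(x,i)$, constant on cells of length $h$, such that
\[
H_{K_i}v_i(y)+\cL_{\hat\theta(x,i)}v(y,i)\le\varepsilon\qquad\text{if }y\ge0,\ |y-x|<h .
\]
Let $\theta^0$ be a constant scenario and $\tau_0=0$. Given $\theta^j$ and $\tau_j$, let $(U^j,Y^j)$ be generated by $\theta^j$ and $\alpha(\theta^j)$. Let $\theta^{j+1}$ equal $\theta^j$ on $[0,\tau_j]$ and $\hat\theta(U^j_{\tau_j},Y^j_{\tau_j})$ afterwards. Define $\tau_{j+1}$ from $(U^{j+1},Y^{j+1})$ by \eqref{eq:tau}. Finally, let $\theta$ equal $\theta^j$ on each $[0,\tau_j]$, and $\theta^0$ elsewhere.

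Since $\alpha$ does not anticipate, the pair $(U,Y)$ generated by $\theta$ and $\alpha(\theta)$ agrees with $(U^j,Y^j)$ on $[0,\tau_j]$. It is c\`adl\`ag, so $\tau_j\to\infty$. Consequently $(L_{u_s}v+\cL_{\theta_s}v)(U_s,Y_s)\le\varepsilon$ for almost all $s$. Take expectations in \eqref{eq:ito} and let $t\to\infty$. As $v$ is bounded below on $\R_+\times I$, we obtain $J(x,i;\alpha,\theta)\le v_i(x)+\varepsilon/\ur$.

(b) The functions $L_uv_i$ are Lipschitz on $\R_+$, uniformly in $u$. So for small $h$ there is a feedback plan with
\[
L_{\hat u(x,i)}v_i(y)\ge H_{K_i}v_i(y)-\varepsilon\qquad\text{if }y\ge0,\ |y-x|<h .
\]
For every $\theta$ we then have $(L_{u_s}v+\cL_{\theta_s}v)(U_s,Y_s)\ge-\varepsilon(2+U_s)$ for almost all $s$.

Under the barrier rule, $R^c$ grows only when $U=0$, and a jump of $R$ exactly covers a deficit. Since $v'=\phi$ on $(-\infty,0]$, injections contribute nothing to $\Gamma$. Thus $\Gamma_t\le\varepsilon\int_0^te^{-A_s}dN_s$. Put $P_t=\int_{[0,t]}e^{-A_s}(dD_s-\phi\,dR_s)$. By \eqref{eq:Ubound}, all other terms in \eqref{eq:ito} are integrable. So $P_t$ is integrable, and
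\begin{equation}\label{eq:low}
\Ex\Big[e^{-A_t}v(U_t,Y_t)+P_t+\int_0^te^{-A_s}k\,ds\Big]\ge v_i(x)-C\varepsilon(1+x).
\end{equation}
Again by \eqref{eq:Ubound}, $\Ex[e^{-A_t}|v(U_t,Y_t)|]$ is bounded and tends to $0$. In particular $\inf_t\Ex P_t>-\infty$.

We also have $|D_t-R_t|\le2x+3S_t^*$. Integration by parts then shows that $P_t^0=\int_{[0,t]}e^{-A_s}d(D-R)_s$ is bounded in $L^1$. Since
\[
(\phi-1)\int_{[0,t]}e^{-A_s}dR_s=P_t^0-P_t,
\]
the triple is admissible. Letting $t\to\infty$ in \eqref{eq:low} proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that the environment is regular, and let $v$ be given by Proposition \ref{prop:reg}. Each $v_i(y)-y$ has a maximizer $b_i\in\R_+$. By \eqref{eq:Mb}, Lemma \ref{lem:ver}(b) applies for every $\varepsilon>0$. Together with part (a), this gives $V=v$.

Now take a general environment and $\varepsilon\in(0,1]$. In the rest of the proof, $C$ denotes constants independent of $\varepsilon$. Choose $\delta\in(0,1]$ with $\rho(\delta)\le\varepsilon^2$. Replace $\varsigma$ by $\varsigma+\varepsilon$, and replace $\eta$ by $0$ on $\{z\notin E:|\eta|\le\delta\}$. The new environment is regular. Denote its cash flow by $X^\varepsilon$, its operators by $\cL_\theta^\varepsilon$, and its value by $v^\varepsilon\in\cD^2$.

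For a given $\theta$, both environments have the same $Y$, $N$ and $A$. The difference $X-X^\varepsilon$ is a martingale whose predictable quadratic variation is at most $2\varepsilon^2t$. So $Q_t=\sup_{s\le t}|X_s-X_s^\varepsilon|$ satisfies $\Ex Q_t\le C\varepsilon\sqrt t$. Replacing $R$ by $R+Q$ turns a strategy for either environment into a strategy for the other. The extra cost is at most $\phi\,\Ex\int e^{-\ur t}dQ_t\le C\varepsilon$. Therefore
\begin{equation}\label{eq:close}
\sup_{x\ge0,\,i\in I}|V(x,i)-v_i^\varepsilon(x)|\le C\varepsilon .
\end{equation}
It follows that $V$, extended with slope $\phi$ to $x<0$, lies in $\cD$ and is concave. Since $(v_i^\varepsilon)'(\infty)<1$, we also have $V(y,i)-y\to-\infty$ as $y\to\infty$. This proves (i).

For (ii) we apply Lemma \ref{lem:ver}(b) to $v=v^\varepsilon$ in the original environment. We first bound $v''$. By concavity, $H_{K_i}v_i\le C$, and the points $z\notin E$ make a nonpositive contribution to the integral in $\cL^\varepsilon_\theta v$. By \eqref{eq:close}, $|v_j(0)|\le C$ for all $j$. Hence the points $z\in E$ contribute at most $C(1+x)$, by \eqref{eq:env}. Thus for any $\theta$,
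\[
0\le H_{K_i}v_i(x)+\cL_\theta^\varepsilon v(x,i)\le\tfrac12\varepsilon^2v_i''(x)+C(1+x),
\]
which gives $|v_i''(x)|\le C\varepsilon^{-2}(1+x)$.

Removing the extra volatility can only increase the operator, because $v''\le0$. Restoring the small jumps lowers it by at most $\frac12\rho(\delta)^2\sup_{0\le y\le x+1}|v_i''(y)|$. Consequently
\[
H_{K_i}v_i(x)+\cL_\theta v(x,i)\ge-C\varepsilon^2(1+x)\qquad\text{for all }\theta .
\]
Next, \eqref{eq:Mb} holds for $V$ and $b^*$. With \eqref{eq:close} it gives
\[
\cM v_i(x)\le v_i(x\wedge b_i^*)+(x-b_i^*)^++C\varepsilon .
\]
By Lemma \ref{lem:ver}(b) and \eqref{eq:close}, some feedback plan with the barrier rule $b^*$ guarantees $V(x,i)-C\varepsilon(1+x)$. This proves (ii).

If each menu has one item, this strategy does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ proves (iii).
\end{proof}

\section{Proofs of Theorems \ref{thm:nec} and \ref{thm:finite}}\label{sec:sharp}

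For Theorem \ref{thm:nec}, we offer the menu for a short time just before a random loss. The failure of (C) then produces a small dip in the value of retained capital. A preceding regime is tuned so that this dip decides the dividend.

\begin{proof}[Proof of Theorem \ref{thm:nec}]
\emph{Step 1: the test function.} Take $f$ and $O$ violating (C), and three points of $O$ at which the concavity inequality for $H_Kf$ fails. Make $f$ affine far to the left and constant far to the right, and mollify it with a narrow symmetric kernel. By \eqref{eq:menu}, this changes $H_Kf$ arbitrarily little at the three points, and $f$ stays affine on an open interval containing them.

The violation is also preserved when we translate $f$, add a constant to it, or multiply it by a positive number. Moreover $f$ is not constant. We may thus assume that $O\subset(0,\infty)$, that $f$ is smooth, and that
\[
f(x)=\phi\,\Ex[(x-\zeta)\wedge0]
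\]
for a bounded random variable $\zeta\ge0$, whose tail is $\Px(\zeta>x)=f'(x)/\phi$.

Let $p$ be the slope of $f$ on $O$, and let $\hat b\ge0$ maximize $f(y)-y$. Put
\[
\chi=H_Kf+\cM f-2f .
\]
This function is Lipschitz on $\R_+$. It is not concave on $O$, because $f$ and $\cM f$ are affine there. So there are $x_1<x_2<x_3$ in $O$ such that the difference $\Delta$ between the chord of $\chi$ over $[x_1,x_3]$ and $\chi$ satisfies
\[
\Delta\ge0\text{ on }[x_1,x_3],\qquad\Delta(x_1)=\Delta(x_3)=0<\Delta(x_2).
\]

\emph{Step 2: regimes 1 and 2.} Let the dates be an independent Poisson process of rate $1$, and let $X$ be constant between regime changes. Let $\lambda$ be large. Regime 1 has discount rate $1$, and switches to regime 2 at rate $\lambda-1$ with a jump distributed as $-\zeta$. Regime 2 is absorbing and has discount rate $\lambda^2$. A company that enters regime 2 with surplus $y$ and follows a barrier rule earns there between $0$ and $y/(1+\lambda^2)$.

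Put $F=f+\chi/\lambda$, and suppose that regime 1 is entered with surplus $y\in[0,x_3]$. Restart time at that moment and condition on the past. We claim that:
\begin{itemize}
\item any plan with any barrier rule earns at most $F(y)+C\lambda^{-3/2}$;
\item a suitable constant item with barrier $\hat b$ earns at least $F(y)-C\lambda^{-3/2}$.
\end{itemize}
Here $C$ does not depend on $\lambda$, $y$, the plan or the barrier.

Let $\tau$ be the exit time from regime 1. Apply \eqref{eq:ito} up to $\tau$, with $v_1=f$ and $v_2(x)=\phi(x\wedge0)$. No smoothness of $v_2$ is needed, since it enters only through the jump at $\tau$. The switching term vanishes by the choice of $\zeta$. Hence
\[
\Ex\int_{[0,\tau]}e^{-t}(dD_t-\phi\,dR_t)\le f(y)+\Ex\int_0^\tau e^{-t}(L_{u_t}f+\cM f-2f)(U_t)\,dt,
\]
with equality for the barrier $\hat b$.

The functions $L_uf+\cM f-2f$ are Lipschitz uniformly in $u$, and $\Ex\int_0^\tau e^{-t}dt=1/\lambda$. Write $Z^*_\tau=\sup_{t\le\tau}|Z_t|$. By the compensation formula, \eqref{eq:Ubound} and Doob's inequality,
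\[
(\lambda-1)\,\Ex\int_0^\tau|U_t-y|\,dt=\Ex|U_{\tau-}-y|\le2\,\Ex Z_\tau^*+y\,\Px(N_\tau\ge1)\le C\lambda^{-1/2}.
\]
This proves the upper bound. For the lower bound, use an item with $L_uf(y)\ge H_Kf(y)-\lambda^{-1/2}$.

\emph{Step 3: regime 0.} Its discount rate is $1$. It switches to regime 1 at rate $a_0$, without a jump. For $j=1,3$, it switches to regime 2 with a jump $-x_j$ at rate $a_j$. Put $a=a_0+a_1+a_3$ and $w_j=a_j/(1+a)$. Any positive weights $w_j$ with sum less than $1$ arise in this way. Define
\[
\Omega(y)=w_0F(y)+w_1\phi\,((y-x_1)\wedge0)+w_3\phi\,((y-x_3)\wedge0).
\]
Start from $x\le x_3$ in regime 0, with barrier $b_0$ in that regime, and put $y=x\wedge b_0$. While in regime 0, the surplus is $x$ before the first date and $y$ afterwards. Condition on whether the first event is a date or a switch. By Step 2, the supremum of the payoff over plans and over the other two barriers is
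\begin{equation}\label{eq:Pi}
\frac{x+(1+a)\Omega(x)+\Omega(y)-y}{2+a}+O(\lambda^{-3/2}),
\end{equation}
uniformly in $x$ and $b_0$.

Let $p_\lambda=p+O(1/\lambda)$ be the slope of the chord of $F$ over $[x_1,x_3]$. Fix $\kappa>0$ with $\kappa(x_2-x_1)<\Delta(x_2)$, and set
\[
w_0=w_1=w,\qquad w_3=(1-wp_\lambda+w\kappa/\lambda)/\phi .
\]
Choose the constant $w>0$ so small that $wp<1$ and $2w+1/\phi<1$. Then these weights are allowed for all large $\lambda$, and $a$ stays bounded.

Let $\psi(y)=\Omega(y)-y-(\Omega(x_1)-x_1)$. On $[0,x_1]$ we have $f'\ge p$. So for large $\lambda$, almost everywhere on that interval,
\[
\psi'=w(F'-p_\lambda+\phi+\kappa/\lambda)>0 .
\]
Therefore
\[
\psi\le0\ \text{ on }[0,x_1],\qquad\psi(y)=\frac w\lambda\{\kappa(y-x_1)-\Delta(y)\}\ \text{ on }[x_1,x_3].
\]

If $b_0\ge x_2$, start from $x=x_2$ and compare with the barrier $x_1$. The numerator in \eqref{eq:Pi} increases by
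\[
\psi(x_1)-\psi(x_2)=\frac w\lambda\{\Delta(x_2)-\kappa(x_2-x_1)\}.
\]
If $b_0<x_2$, start from $x=x_3$ and compare with the barrier $x_3$. The numerator increases by
\[
\psi(x_3)-\psi(b_0)\ge\frac w\lambda\,\kappa(x_3-x_2).
\]
Both gains are at least a fixed positive multiple of $1/\lambda$. For large $\lambda$ they exceed the errors in \eqref{eq:Pi}, uniformly in $b$. Fixing such a $\lambda$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $u^*$ be dominant, let $f$ and $O$ be as in (C), and let $x\in O$. There are finite measures $\pi_\pm$ on $(0,\infty)$ such that
\[
f(x+z)-f(x)=f'(\infty)z+\int(z\wedge a)\,\pi_+(da)+\int((z+a)\wedge0)\,\pi_-(da),
\]
and $f'(x)=f'(\infty)+\pi_+((0,\infty))$. By \eqref{eq:dom} and its limit as $a\to\infty$, we get $L_{u^*}f(x)\ge L_uf(x)$ for all $u\in K$. So $H_Kf=L_{u^*}f$ on $O$, and this is concave by \eqref{eq:Lu}.

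Now let $K$ be finite, with no dominant item. Let $\cS$ be the space of smooth functions $f$ on $\R$ such that $f''$ has compact support in $\R\setminus\{0\}$. It is closed under differentiation. It is spanned by the convex cone $\cK$ of its concave nondecreasing members. Let $\ell_1,\dots,\ell_d$ be the distinct functionals on $\cS$ of the form $f\mapsto L_uf(0)$, $u\in K$. None of them is the largest throughout $\cK$. Otherwise, mollifying $z\wedge a$ and $(z+a)\wedge0$ would give \eqref{eq:dom}.

Call a difference $T=\ell_j-\ell_l$ \emph{indefinite} if it takes both signs on $\cK$. We claim that then $f\mapsto T(f)$ and $f\mapsto T(f')$ are linearly independent.

If not, there is $\kappa\in\R$ with $T(f')=\kappa T(f)$ on $\cS$. Let $\pi$ be the difference of the two jump measures. Testing with $f\in C_c^\infty(\R\setminus\{0\})$ shows that $\pi$ is a multiple of $e^{-\kappa z}dz$ on each open half-line. Recall that $\pi$ is finite.
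\begin{itemize}
\item If $\kappa=0$, then $\pi=0$. So $T(f)$ is a multiple of $f'(0)$, and has one sign on $\cK$.
\item If $\kappa\ne0$, then $\pi$ vanishes on one half-line and so has one sign. Taking $f(x)=x$ shows that $T$ vanishes on affine functions. Hence $T(f)=\int\{f(z)-f(0)-zf'(0)\}\pi(dz)$, which has one sign on $\cK$.
\end{itemize}
Both cases contradict indefiniteness, and the claim follows.

Choose a subspace $\cS_0$, spanned by finitely many members of $\cK$, with three properties: the $\ell_j$ are distinct on $\cS_0$; none is the largest throughout $\cK\cap\cS_0$; and the independence just proved holds on $\cS_0$ for each indefinite $T$. This is possible because each property is witnessed by finitely many functions.

The interior of $\cK\cap\cS_0$ in $\cS_0$ is nonempty and convex. Remove from it the subspaces $\{f:T(f)=T(f')=0\}$ with $T$ indefinite. There are finitely many, each of codimension two. So the remaining set $\cK'$ is connected and dense in $\cK\cap\cS_0$.

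If $\max_j\ell_j(f)$ had a unique maximizing index at each $f\in\cK'$, that index would be locally constant, hence constant. By density it would be maximizing throughout $\cK\cap\cS_0$, which is excluded. So two indices $j\ne l$ are maximizing at some $f\in\cK'$. The nonzero functional $T=\ell_j-\ell_l$ vanishes at this interior point, so it is indefinite. Therefore $T(f')\ne0$.

The two corresponding smooth functions $x\mapsto L_uf(x)$ touch $H_Kf$ from below at $0$. Their derivatives there are $\ell_j(f')\ne\ell_l(f')$. Thus $H_Kf$ is not concave near $0$, where $f$ is affine, and (C) fails.
\end{proof}

\section{Illustrations}\label{sec:ex}

All menus below are assumed to satisfy \eqref{eq:menu}.

\paragraph{An uncertain MAP.}
Take $K_i=\{(0,0,0)\}$, and let $\Theta$ index a family of models of the type in \cite{BWY} that obeys the bounds of Section \ref{sec:model}. The models may differ in their generators, L\'evy triplets, switching jumps, discount rates and date rates. Their laws may be mutually singular. By Theorem \ref{thm:main}(iii), one barrier vector maximizes the worst-case payoff, even though the adversary may change the model in response to the surplus.

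\paragraph{Drift and volatility.}
Suppose that all items of $K$ share one jump measure. By \eqref{eq:Lu}, the functions $L_uf$ differ on $O$ only by constants, so (C) holds. This covers the finite menus of \cite{RS}, and the diffusion approximation of any bounded family of reinsurance contracts under any premium rule.

\paragraph{Continuously adjustable jump sizes.}
Let the items be indexed by $a$ in a convex set. Suppose that $c(a)$ is concave, and that $\nu_a$ is the image, away from $0$, of a fixed finite measure $\pi$ under a map $\zeta\mapsto j(a,\zeta)$ that is concave in $a$. The volatility $\sigma(a)$ is arbitrary. On $O$,
\[
L_af(x)=c(a)p+\int\{f(x+j(a,\zeta))-f(x)\}\,\pi(d\zeta)
\]
is jointly concave in $(x,a)$. Its supremum over $a$ is therefore concave, and (C) holds. Proportional reinsurance with a convex premium is the case $j(a,\zeta)=-a\zeta$, $a\in[0,1]$.

\paragraph{A discrete choice of jump risk.}
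Let an insurer choose between keeping its claims and ceding a fixed positive fraction of them, at a price that strictly lowers its mean income. The reinsured item violates the first line of \eqref{eq:dom}. The other item violates the second line for small $a$. So neither is dominant.

The same happens with upward jumps. Let a company choose between two research budgets, the larger of which has strictly higher running expenses and strictly higher mean income. The first line of \eqref{eq:dom} favors the smaller budget as $a\downarrow0$ and the larger one as $a\to\infty$.

In both cases Theorems \ref{thm:nec} and \ref{thm:finite} give an environment in which no barrier vector is optimal for all initial states.

\appendix
\section{Proof of Lemma \ref{lem:ode}}\label{app}

Fix $i$ and write $G=G_i^f$. By (G2), the equation $G(x,p,w)=qy$ has a unique solution $w=\Psi(x,y,p)$. By (G1) and (G2), $\Psi$ is Lipschitz and increasing in $y$. It tends to $\pm\infty$ as $y\to\pm\infty$, locally uniformly in $(x,p)$. For $a\in\R$, let $v_a$ be the solution on $\R_+$ of
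\[
v''=\Psi(x,v,v'),\qquad v(0)=a,\quad v'(0)=\phi .
\]
The sets
\[
\Sigma_+=\{a:v_a'>\phi\text{ somewhere}\},\qquad\Sigma_-=\{a:v_a'<0\text{ somewhere}\}
\]
are open, by continuous dependence on $a$.

Both are nonempty. For large $a$ we have $v_a''(0)>0$, so $a\in\Sigma_+$. For very negative $a$ we have $\Psi<-2\phi$ on $[0,1]\times(-\infty,a+\phi]\times[0,\phi]$. Then $v_a'$ falls below $0$ before $x=1$, so $a\in\Sigma_-$.

They are also disjoint. Suppose that $a$ lies in both, and write $v=v_a$. Then one of the sets $\{v'>\phi\}$ and $\{v'<0\}$ has a bounded component $(x_1,x_2)$.

In the first case, $v'(x_1)=v'(x_2)=\phi$ and $v''(x_1)\ge0\ge v''(x_2)$. Hence
\[
q(v(x_2)-v(x_1))\le G(x_2,\phi,0)-G(x_1,\phi,0)\le q\phi(x_2-x_1),
\]
which contradicts $v'>\phi$ on $(x_1,x_2)$.

In the second case, $v'(x_1)=v'(x_2)=0$ and $v''(x_1)\le0\le v''(x_2)$. Hence
\[
qv(x_1)\le G(x_1,0,0)\le G(x_2,0,0)\le qv(x_2),
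\]
which contradicts $v'<0$ on $(x_1,x_2)$.

Since $\R$ is connected, some $a$ lies in neither set. The corresponding solution $v$ satisfies $0\le v'\le\phi$. By the Lipschitz property of $\Psi$,
\[
|v''(x)-v''(y)|\le C\big(|x-y|+|v'(x)-v'(y)|\big).
\]
By the mean value theorem, each interval of length one contains a point where $|v''|\le\phi$. So $v''$ is bounded, and the same inequality then shows that it is Lipschitz. Extending $v$ with slope $\phi$ to $x<0$ completes the proof. \qed

\end{document}
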